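\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On a Short Proof of Consistency in Stochastic Differential Equations with Normal Mixture Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB} studied stochastic differential equations ($SDE$s) whose drift carries a random effect with a finite normal mixture distribution. Their main theorem says that, for independent and identically distributed ($iid$) paths, the maximum likelihood estimator ($MLE$) is strongly consistent up to label switching, without the additional assumption of \citet{DGS16}.

We give a short proof that never evaluates the likelihood. The likelihood ratio of a path is a conditional expectation of the likelihood ratio of its random effect, so one Gaussian tail bound replaces all the moment estimates. A time change gives identifiability, which the earlier proof needs but does not verify. No general consistency theorem is used.

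The method also yields the companion results on the non-$iid$ setup, asymptotic normality and the posterior distribution. Three moment assumptions become unnecessary, and non-$iid$ consistency improves from weak to strong.
\\[2mm]
{\it {\bf Keywords:} Hellinger affinity; Identifiability; Normal mixture; Random effects; Strong consistency; Time change.}
\end{abstract}

\section{Introduction}

Continuous-time records of $n$ individuals are often described by the system
\begin{equation}
dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad 0\le t\le T_i.
\label{sde}
\end{equation}
The Brownian motions $W_i$ and the unobserved effects $\phi_i$ are all independent, and $b,\sigma,x^i,T_i$ are known. In the $iid$ setup, $(x^i,T_i)$ does not depend on $i$. Each effect has the density
\[
g_\theta(\varphi)=\sum_{k=1}^M\frac{a_k}{\sqrt{2\pi\omega_k^2}}\exp\left\{-\frac{(\varphi-\mu_k)^2}{2\omega_k^2}\right\},\qquad a_k\ge0,\quad\sum_{k=1}^M a_k=1,\quad\omega_k^2>0.
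\]
Omitting the redundant weight $a_M$, we regard the parameter $\theta$ as a point of $\Omega\subset\mathbb R^p$, where $p=3M-1$. The true value is $\theta_0\in\Omega$. With the convention $0/0=0$, put
\[
U_i(t)=\int_0^t\frac{b}{\sigma^2}(X_i(s))\,dX_i(s),\qquad V_i(t)=\int_0^t\frac{b^2}{\sigma^2}(X_i(s))\,ds,
\]
and write $U_i=U_i(T_i)$, $V_i=V_i(T_i)$. We label assumptions as in \citet{MB}, henceforth MB.
\begin{itemize}
\item[(H1)] (i) The functions $b$ and $\sigma$ are $C^1$ and of at most linear growth. (ii) For each $i$ and each fixed value of the effect, $V_i$ is almost surely finite, and it is not almost surely zero.
\item[(H2)] The set $\Omega$ is compact.
\end{itemize}
Positivity of $V_i$ is implicit in MB, whose likelihood formula divides by $V_i$. It cannot be dropped, since the likelihood is constant when the $V_i$ vanish.

Let $Q^i_\varphi$ be the law of $X_i$ when the effect equals $\varphi$. Under (H1), Girsanov's theorem \citep[Chapter 7]{LS} says that these laws are equivalent, and that for the path up to any time $t\le T_i$ we have $dQ^i_\varphi/dQ^i_0=\exp\{\varphi U_i(t)-\varphi^2V_i(t)/2\}$. Under $\theta$, the path up to time $t$ therefore has $Q^i_0$-density
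\begin{equation}
\Lambda_\theta(U_i(t),V_i(t)),\qquad\mbox{where}\quad
\Lambda_\theta(u,v)=\int_{\mathbb R}e^{\varphi u-\varphi^2v/2}g_\theta(\varphi)\,d\varphi .
\label{density}
\end{equation}
An $MLE$ $\hat\theta_n$ is any maximizer over $\Omega$ of $\prod_{i\le n}\Lambda_\theta(U_i,V_i)$.

The likelihood is constant on the compact set
\[
\Theta_0=\{\theta\in\Omega:g_\theta=g_{\theta_0}\}.
\]
MB state their results up to label switching, in the sense of \citet{Redner}, so consistency means convergence to $\Theta_0$. If the true components are distinct and have positive weights, every point of $\Theta_0$ is a relabelling of $\theta_0$ \citep{Teicher}.

For $M=1$, \citet{DGS13} proved weak consistency and asymptotic normality of the $MLE$, using an assumption on the joint density of $(U_1,V_1)$. \citet{MBa} treated strong consistency and the non-$iid$ setup for that model, and \citet{RSD} considered multivariate versions. For mixtures, \citet{DGS16} proved identifiability and weak consistency under an additional assumption. See \citet{Review} for a survey. The main theorem of MB, their Theorem 3, is that (H1) and (H2) alone give strong consistency in the $iid$ setup. We know of no other proof of it.

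\subsection{Why the closed form of the likelihood is not needed}

MB compute the integral in (\ref{density}) and bound the log-ratio of two components by a sum of five terms in $U_1$ and $V_1$. They pass to mixtures by a separate inequality, control the terms by a moment lemma of \citet{DGS13}, and conclude by Theorems 7.49 and 7.54 of \citet{Schervish}. Any such consistency theorem also needs identifiability. MB do not verify it in this proof, and the result that they cite for it later concerns a single normal component.

We leave the integral unevaluated. All the estimates then reduce to the single line (\ref{envelope}). Identifiability follows because, under $Q^1_0$, the curve $(U_1(t),V_1(t))$ traces the graph of a Brownian motion. A geometric series finishes the proof.

The tools are classical. The covering argument is that of \citet{Wald}. Its use with square roots of likelihood ratios is found in \citet{IH} and \citet{BSW}. Conditioning a latent likelihood on the data is a standard device for incomplete observations \citep{Louis,LY}, and the functions $\Lambda_\theta$ along Brownian paths are the mixture martingales of \citet{RS}. Our contribution is to combine these tools in the present model. We have not found the time-change proof of Lemma \ref{ident} in the literature on $SDE$s with random effects.

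Sections \ref{sec:lik} and \ref{sec:iid} contain the whole proof of the main theorem. Sections \ref{sec:noniid}--\ref{sec:M} apply the method to the other theorems of MB, and Section \ref{sec:sum} concludes. Probabilities and expectations are under $\theta_0$ unless stated otherwise. The positive constants $C$ and $c$ may change from line to line, but do not depend on $i$ or $n$.

\section{The likelihood ratio as a conditional expectation}
\label{sec:lik}

By (H2), the means are bounded, and the variances are bounded away from $0$ and $\infty$. Hence
\begin{equation}
\bar g(\varphi):=\max_{\theta\in\Omega}g_\theta(\varphi)\le Ce^{-c\varphi^2}.
\label{tail}
\end{equation}
By dominated convergence, the positive function $\Lambda_\theta(u,v)$ is jointly continuous on $\Omega\times\mathbb R\times[0,\infty)$, and it extends to an entire function of $u$. Define
\[
R_i(\theta)=\frac{\Lambda_\theta(U_i,V_i)}{\Lambda_{\theta_0}(U_i,V_i)},\qquad
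\ell_n(\theta)=\sum_{i=1}^n\log R_i(\theta).
\]
By Bayes' formula, the conditional density of $\phi_i$ given $X_i$ is $e^{\varphi U_i-\varphi^2V_i/2}g_{\theta_0}(\varphi)/\Lambda_{\theta_0}(U_i,V_i)$. Thus
\begin{equation}
R_i(\theta)=E\left[\left.\frac{g_\theta(\phi_i)}{g_{\theta_0}(\phi_i)}\,\right|X_i\right].
\label{bayes}
\end{equation}
In particular $ER_i(\theta)=1$. Replacing $g_\theta$ by $\bar g$ in the integral gives
\begin{equation}
E\max_{\theta\in\Omega}R_i(\theta)\le E\,\frac{\bar g(\phi_i)}{g_{\theta_0}(\phi_i)}=\int\bar g(\varphi)\,d\varphi<\infty .
\label{envelope}
\end{equation}

\section{Strong consistency of the $MLE$ in the $iid$ setup}
\label{sec:iid}

\subsection{Identifiability by a time change}

\begin{lemma}
\label{ident}
If $g_\theta\ne g_{\theta_0}$, then $E\sqrt{R_i(\theta)}<1$.
\end{lemma}

\begin{proof}
We drop the index $i$ and put $D=\Lambda_\theta-\Lambda_{\theta_0}$. Suppose that $E\sqrt{R(\theta)}\ge1$. Then $E(1-\sqrt{R(\theta)})^2=2-2E\sqrt{R(\theta)}\le0$, so $R(\theta)=1$ almost surely. The path therefore has the same law under $\theta$ and $\theta_0$, and so does each of its initial segments. By (\ref{density}) and continuity in $t$,
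\[
D(U(t),V(t))=0\quad\mbox{for all }t\in[0,T],\qquad Q_0\mbox{-almost surely}.
\]
Under $Q_0$, the process $U(\cdot)$ is a continuous local martingale, starting at $0$, with quadratic variation $V(\cdot)$. The Dambis--Dubins--Schwarz theorem \citep[Theorem V.1.7]{RY} states that such a process can be written $U(t)=\widetilde W(V(t))$, where $\widetilde W$ is a Brownian motion on a possibly enlarged space.

Fix $v>0$ with $Q_0(V(T)\ge v)>0$. On this event $V(\cdot)$ takes the value $v$, so $D(\widetilde W(v),v)=0$ with positive probability. Since $\widetilde W(v)$ has no atoms, the entire function $D(\cdot,v)$ has uncountably many zeros and vanishes identically. On the imaginary axis it is the Fourier transform of $e^{-\varphi^2v/2}(g_\theta-g_{\theta_0})(\varphi)$. Hence $g_\theta=g_{\theta_0}$.
\end{proof}

\subsection{Exponential decay of the likelihood ratio}
\label{sec:decay}

Let $F\subset\Omega$ be closed and disjoint from $\Theta_0$, and let $\theta\in F$. For a closed ball $B$ of $\Omega$ centred at $\theta$, put
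\[
S_i(B)=\max_{\psi\in B}\sqrt{R_i(\psi)}.
\]
As the radius decreases to $0$, dominated convergence and (\ref{envelope}) give $ES_1(B)\to E\sqrt{R_1(\theta)}$. By Lemma \ref{ident}, we can therefore fix a ball $B$ of positive radius and a constant $c>0$ with $e^cES_1(B)<1$. By independence,
\begin{equation}
E\sum_{n\ge1}e^{cn}\prod_{i=1}^nS_i(B)=\sum_{n\ge1}\prod_{i=1}^n\left(e^cES_i(B)\right)<\infty,
\label{series}
\end{equation}
the last series being geometric. The terms of the random series thus tend to $0$ almost surely, and so $\max_B\ell_n\le-2cn$ for all large $n$. Finitely many such balls cover $F$. Consequently there is $c_F>0$ such that, almost surely,
\begin{equation}
\sup_{\theta\in F}\ell_n(\theta)\le-c_F\,n\qquad\mbox{for all large }n.
\label{decay}
\end{equation}
Since $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)=0$, the $MLE$ is eventually outside $F$. Taking $F=\{\theta\in\Omega:\mathrm{dist}(\theta,\Theta_0)\ge1/m\}$ for $m=1,2,\ldots$ completes the proof of the main theorem.

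\begin{theorem}[MB, Theorem 3]
\label{main}
In the $iid$ setup, (H1) and (H2) imply that $\mathrm{dist}(\hat\theta_n,\Theta_0)\to0$ almost surely. That is, the $MLE$ is strongly consistent up to label switching.
\end{theorem}

\section{Strong consistency of the $MLE$ in the non-$iid$ setup}
\label{sec:noniid}

For unequal $(x^i,T_i)$, MB pass to a convergent subsequence and treat its limit as a member of the model. Their assumption thus takes the following form.
\begin{itemize}
\item[(H6)] $(x^i,T_i)\to(x^\infty,T_\infty)$, and (H1)(ii) holds also for $i=\infty$.
\end{itemize}
The $iid$ setup is a special case. Section \ref{sec:lik} and Lemma \ref{ident} apply to every $i\le\infty$, and the bound (\ref{envelope}) does not depend on $i$. Only the following continuity statement has to be added. It is a version of Theorem 5 of \citet{MBa} without their moment assumptions.

\begin{lemma}
\label{cont}
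Assume (H1) and (H6). If $H$ is continuous on $\mathbb R\times[0,\infty)$ and $\sup_iE[H(U_i,V_i)^2]<\infty$, then $EH(U_i,V_i)\to EH(U_\infty,V_\infty)$.
\end{lemma}

\begin{proof}
By uniform integrability, it suffices to show that $(U_i,V_i)\to(U_\infty,V_\infty)$ in law. As the effects have a common law, we may do this for each fixed value $\varphi$.

First, $\sigma(X_\infty(t))\neq0$ on $[0,T_\infty]$ almost surely. By equivalence of the laws, it is enough to check this for $\varphi=0$. If $\sigma(z)=0$, write $\sigma(x)=(x-z)\kappa(x)$ with $\kappa$ continuous. Then $X_\infty-z$ solves a linear equation, so it equals $x^\infty-z$ times a positive stochastic exponential. The case $z=x^\infty$ would give a constant path and violate (H1)(ii). Hence $\sigma(x^\infty)\ne0$, and the path never reaches the nearest zero on either side.

Now solve (\ref{sde}) on $[0,\infty)$ for all $i\le\infty$, with the same $\varphi$ and the same $W$. The coefficients are locally Lipschitz with linear growth. The usual stopping and Gronwall argument therefore gives $X_i\to X_\infty$ in probability, uniformly on bounded intervals. Since $b/\sigma$ is continuous near the compact set $X_\infty([0,T_\infty])$, the processes $f_i=\mathbf 1_{[0,T_i]}\,(b/\sigma)(X_i)$ satisfy $\int(f_i-f_\infty)^2ds\to0$ in probability. Hence $V_i=\int f_i^2\,ds$ and $U_i=\varphi V_i+\int f_i\,dW$ converge in probability to $V_\infty$ and $U_\infty$.
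\end{proof}

In Section \ref{sec:decay}, now choose $B$ and $c$ so that $e^cES_\infty(B)<1$. The variable $S_i(B)$ is a fixed continuous function of $(U_i,V_i)$, and it is bounded in $L^2$ by (\ref{envelope}). Lemma \ref{cont} gives $ES_i(B)\to ES_\infty(B)$, so (\ref{series}) converges by the ratio test. The remaining steps are unchanged. This strengthens Theorem 7 of MB, which asserts convergence in probability.

\begin{theorem}
\label{noniid}
Under (H1), (H2) and (H6), the bound (\ref{decay}) holds for every closed $F\subset\Omega\setminus\Theta_0$, and $\mathrm{dist}(\hat\theta_n,\Theta_0)\to0$ almost surely.
\end{theorem}

\section{Asymptotic normality of the $MLE$ in both setups}
\label{sec:normal}

In this section and the next we assume (H1), (H2), (H6) and
\begin{itemize}
\item[(H4)] $\theta_0$ is an interior point of $\Omega\subset\mathbb R^p$.
\end{itemize}

\subsection{One bound for all the derivatives}

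Fix $\epsilon>0$ with $Ee^{12\epsilon\phi_1^2}<\infty$. By (H4) the true weights are positive. Near $\theta_0$ we can thus write $g_\theta(\varphi)=\sum_ke^{q_k(\varphi,\theta)}$, where $q_k$ is a quadratic in $\varphi$ with coefficients smooth in $\theta$. On a small closed ball $B_0\subset\Omega$ about $\theta_0$ we have $|q_k(\varphi,\theta)-q_k(\varphi,\theta_0)|\le\epsilon(1+\varphi^2)/2$. Differentiation in $\theta$ multiplies $e^{q_k}$ by a polynomial in $\varphi$ with bounded coefficients. Summing over $k$, we obtain for $\theta\in B_0$ and multi-indices $|\alpha|\le3$,
\[
\frac{|\partial^\alpha g_\theta(\varphi)|}{g_{\theta_0}(\varphi)}\le Ce^{\epsilon\varphi^2},\qquad
\frac{g_{\theta_0}(\varphi)}{g_\theta(\varphi)}\le Ce^{\epsilon\varphi^2},
\]
with $C\ge1$. The function $e^{\epsilon\varphi^2}g_{\theta_0}(\varphi)$ has Gaussian tails. We may therefore differentiate $\Lambda_\theta(u,v)$ three times under the integral, and the derivatives are jointly continuous.

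Put $Y_i=C\,E[e^{\epsilon\phi_i^2}\mid X_i]\ge1$. By (\ref{bayes}) and Jensen's inequality, on $B_0$,
\[
|\partial^\alpha R_i|\le Y_i,\qquad 1/R_i\le Y_i,\qquad EY_i^{12}\le C^{12}Ee^{12\epsilon\phi_1^2}<\infty .
\]
By the chain rule, every partial derivative of $\log R_i$ of order one, two or three is bounded on $B_0$ by $6Y_i^6$. These bounds are independent and have bounded second moments, so by Kolmogorov's strong law their averages are eventually below a constant. Hence there is a constant $A$ such that, almost surely, for all large $n$ and all $\theta\in B_0$,
\begin{equation}
|\ell_n(\theta)|\le An\|\theta-\theta_0\|,\qquad
\|\ell_n''(\theta)-\ell_n''(\theta_0)\|\le An\|\theta-\theta_0\|.
\label{lip}
\end{equation}

Since $R_i(\theta_0)=1$, the score at $\theta_0$ is $s_i=R_i'(\theta_0)$, and the Hessian of $\log R_i$ there is $R_i''(\theta_0)-s_is_i^T$. Differentiating $ER_i(\theta)=1$, as the bound $Y_i$ permits, gives $Es_i=0$ and $ER_i''(\theta_0)=0$. By Lemma \ref{cont}, $Es_is_i^T$ converges to the Fisher information $\mathcal I=Es_\infty s_\infty^T$. As the entries of $s_i$ are bounded by $Y_i$, Lyapunov's central limit theorem applies. Together with Kolmogorov's strong law it yields
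\begin{equation}
n^{-1/2}\ell_n'(\theta_0)\to N(0,\mathcal I)\ \mbox{ in law},\qquad
-n^{-1}\ell_n''(\theta_0)\to\mathcal I\ \mbox{ almost surely}.
\label{clt}
\end{equation}

\subsection{Expansion of the score}

We now add the following assumption, which in the non-$iid$ setup is part of (H8) of MB.
\begin{itemize}
\item[(H5)] The matrix $\mathcal I$ is positive definite.
\end{itemize}
The true components are then distinct, because moving weight between two equal components would give a null vector of $\mathcal I$. So $\Theta_0$ consists of relabellings of $\theta_0$. Take a measurable $MLE$, and label its components so that it is nearest to $\theta_0$. This does not change its likelihood, and $\hat\theta_n\to\theta_0$ almost surely by Theorem \ref{noniid}. Eventually $\hat\theta_n$ is an interior maximizer, so $\ell_n'(\hat\theta_n)=0$. Integrating $\ell_n''$ along the segment from $\theta_0$ to $\hat\theta_n$, and using (\ref{lip}) and (\ref{clt}), we get
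\[
n^{-1/2}\ell_n'(\theta_0)=(\mathcal I+o(1))\,\sqrt n\,(\hat\theta_n-\theta_0)\qquad\mbox{almost surely}.
\]
Slutsky's lemma now gives the result.

\begin{theorem}[MB, Theorems 6 and 8]
Under (H1), (H2) and (H4)--(H6), and with the above labelling, $\sqrt n\,(\hat\theta_n-\theta_0)\to N(0,\mathcal I^{-1})$ in law.
\end{theorem}

\section{Consistency and asymptotic normality of the posterior in both setups}
\label{sec:post}

Let the prior have a Lebesgue density $h$ on $\Omega$ that is positive and continuous at $\theta_0$. The posterior $\pi_n$ has density proportional to $he^{\ell_n}$.

\subsection{Posterior consistency}

The bound (\ref{lip}) did not use (H5). Applied on the ball of radius $1/n$ about $\theta_0$, it gives $\int he^{\ell_n}\ge cn^{-p}$ for all large $n$. For closed $F\subset\Omega\setminus\Theta_0$, (\ref{decay}) then gives $\pi_n(F)\le Cn^pe^{-c_Fn}\to0$ almost surely.

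MB express consistency through two kinds of Kullback--Leibler neighbourhood. Let $\mathcal K$ be the divergence between the laws of $X_\infty$. Any open set containing $\{\theta:\mathcal K(\theta_0,\theta)<\delta\}$ is a neighbourhood of $\Theta_0$. So is the set $\{\theta:\mathcal K(\theta,\theta_0)<\delta\}$. Indeed, (\ref{bayes}) and Jensen's inequality give
\[
\mathcal K(\theta,\theta_0)=E[R_\infty(\theta)\log R_\infty(\theta)]\le\int g_\theta\log(g_\theta/g_{\theta_0})\,d\varphi .
\]
The right side vanishes on $\Theta_0$. It is continuous in $\theta$ by (\ref{tail}) and the uniform bound $|\log g_\theta(\varphi)|\le C(1+\varphi^2)$. Both formulations are thus covered by the next statement.

\begin{theorem}[MB, Theorems 10 and 14]
\label{postcons}
Under (H1), (H2), (H4) and (H6), with the prior as above, $\pi_n(\mathcal N)\to1$ almost surely for every measurable neighbourhood $\mathcal N$ of $\Theta_0$ in $\Omega$.
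\end{theorem}

\subsection{Posterior normality}

To fix the labels, let $\Omega_0\subset\Omega$ be any closed neighbourhood of $\theta_0$ containing no other point of $\Theta_0$. If $\Theta_0=\{\theta_0\}$, one may take $\Omega_0=\Omega$. Some such convention is necessary, since a symmetric prior gives equal posterior mass to all $M!$ modes. We use Laplace's method, as in \citet{Walker}.

Assume (H5). For large $n$ put $\Sigma_n=(-\ell_n''(\hat\theta_n))^{-1}$, so that $n\Sigma_n\to\mathcal I^{-1}$ almost surely. Under $\pi_n(\cdot\mid\Omega_0)$, the density $p_n$ of $\Psi_n=\Sigma_n^{-1/2}(\theta-\hat\theta_n)$ is proportional to
\[
w_n(z)=\mathbf 1_{\Omega_0}(\theta_z)\,h(\theta_z)\,e^{\ell_n(\theta_z)-\ell_n(\hat\theta_n)},\qquad\theta_z=\hat\theta_n+\Sigma_n^{1/2}z .
\]
By Taylor's formula and (\ref{lip}), almost surely $w_n(z)\to h(\theta_0)e^{-\|z\|^2/2}$ uniformly on compact sets.

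It remains to treat the normalizing constant. By (\ref{lip}) and (\ref{clt}), there is an open ball $B_1\subset B_0\cap\Omega_0$ about $\theta_0$ on which $h$ is bounded and, eventually, $-\ell_n''\ge n\mathcal I/2$. For large $n$ and $\theta_z\in B_1$, Taylor's formula then gives $w_n(z)\le Ce^{-\|z\|^2/8}$. The other values of $z$ contribute at most $(\det\Sigma_n)^{-1/2}e^{-c_Fn}\to0$ to $\int w_n$, by (\ref{decay}) with $F=\Omega_0\setminus B_1$ and because $\ell_n(\hat\theta_n)\ge0$. Dominated convergence yields $\int w_n\to h(\theta_0)(2\pi)^{p/2}$, which proves the following.

\begin{theorem}[MB, Theorems 12 and 15]
Under (H1), (H2) and (H4)--(H6), with the prior as above, $p_n$ converges almost surely to the standard normal density on $\mathbb R^p$, uniformly on compact sets.
\end{theorem}

\section{The case of an unknown number of components}
\label{sec:M}

Consider the $iid$ setup with a true mixture of $M_0$ distinct components of positive weight. Theorem 16 of MB concerns the posterior given $M$, for priors with weights bounded away from zero. It asserts that the following property holds if and only if $M=M_0$: for each $\delta>0$, every open set containing $\{\theta:\mathcal K(\theta_0,\theta)<\delta\}$ has posterior probability tending to one almost surely.

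For $M=M_0$ the property holds by Theorem \ref{postcons}. For $M<M_0$, no parameter gives the density $g_{\theta_0}$. The proofs of (\ref{envelope}) and Lemma \ref{ident} do not need $\theta_0\in\Omega$, so by compactness $\max_\theta E\sqrt{R_1(\theta)}<1$. Jensen's inequality gives $\mathcal K(\theta_0,\theta)\ge-2\log E\sqrt{R_1(\theta)}$. The set above is therefore empty for small $\delta$, and the property fails, as asserted.

For $M>M_0$ the assertion is false in general. Take $M_0=1$, $M=2$ and $a_1\in[1/4,3/4]$. The point with $a_1=1/2$ and both components equal to the true one is interior and gives the density $g_{\theta_0}$. Theorem \ref{postcons}, applied at that point, shows that the property holds.

\section{Summary and discussion}
\label{sec:sum}

The proof of the main theorem consists of the bound (\ref{envelope}), the time change in Lemma \ref{ident} and the series (\ref{series}). All the estimates in MB's proof serve to check that $E\inf_\theta\{-\log R_1(\theta)\}>-\infty$ locally, and this follows at once from (\ref{envelope}) and $\log x\le x$. The other two steps supply the identifiability that was left unverified and replace the consistency theorem that was quoted.

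Every moment that we use is bounded by a moment of the random effect. For this reason the assumptions (H3), (H7) and (H9) of MB, which control moments of the paths and of $U_i$ and $V_i$, are never needed. We have treated scalar effects, as the theorems of MB do. The vector case discussed in their supplement would require a further identifiability argument, because the time change is one-dimensional.

\end{document}
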